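\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Gev}{\mathcal{G}^{\sigma}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eemph}[1]{\textbf{\textit{#1}}}

\begin{document}

\title{Convexity of Decentralized Controller Synthesis\\ for Smooth or Delayed Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a linear plant and a closed subspace of linear controllers, Lessard and Lall showed, under a well-posedness hypothesis, that the set of Youla parameters is convex only when it equals that subspace. We remove linearity from both the plant and the controllers. Suppose the plant fixes the origin, all maps have bounded continuous derivatives of orders one to three, and the admissible controllers form a closed subspace that is inert, meaning that feedback of either sign is well posed, uniformly over bounded ranges of gain. We prove that the set of Youla parameters is convex if and only if it equals the subspace. This holds on Banach spaces and for causal systems in discrete or continuous time. If the plant has a delay, continuity can replace smoothness. We also give an explicit closure condition that reduces to quadratic invariance for linear systems. For closed inert subspaces with all derivatives bounded it is necessary for convexity, and it is sufficient if the maps are also of Gevrey class or the plant has a delay. An example shows that the star-shaped form of the linear theorem fails for nonlinear plants.
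\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec:intro}

We study feedback synthesis with a subspace constraint on the controller, when neither the plant nor the controller need be linear. The question is when the achievable closed-loop maps form a convex set. Nonlinear controllers matter even for linear plants, since they can outperform every linear controller once information is decentralized~\cite{witsenhausen}.

Let the disturbance $w$, input $u\in\U$, measurement $y\in\Y$ and regulated output $z$ be related by
\begin{equation}\label{eq:loop}
z=P_{11}(w)+P_{12}u,\qquad y=P_{21}(w)+G(u),\qquad u=K(y).
\end{equation}
Only $P_{12}$ is assumed linear. A constant can be moved from $G$ to $P_{21}$, so we assume \emph{throughout} that $G(0)=0$. Juxtaposition of maps denotes composition. The Youla parameter of $K$ is
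\[
h(K)=K(I-GK)^{-1},
\]
and we write $h_G$ when the plant needs to be named. (The map in~\cite{LL16} has an extra minus sign, which does not affect the statements below.) If the admissible controllers form a subspace $S$, the achievable closed-loop maps are
\[
C=P_{11}+P_{12}\,h(S)\,P_{21}.
\]
Sparsity, communication delays, time invariance and reciprocity all define subspaces of nonlinear maps. When $h(S)$ is convex, minimizing a convex function over $C$ is a convex problem.

For linear $G$ and $K$, Lessard and Lall~\cite{LL16} proved that, under technical conditions, $h(S)$ is convex only if $h(S)=S$. By~\cite{RL02,RL06} this equality is equivalent to quadratic invariance. Their proof obtains $h(S)\subseteq S$ from the fact that $h(S)$ is star-shaped. It obtains the reverse inclusion from the fact that $-h$ is an involution. For a nonlinear plant $-h$ need not be an involution, and $h(S)$ can be a star-shaped proper subset of $S$. Nor does the inverse function theorem give the reverse inclusion, because differentiating $h$ costs one derivative of the controller. This paper makes the following contributions.

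\begin{enumerate}[(i)]
\item We prove that $h(S)$ is convex if and only if $h(S)=S$, for nonlinear plants and controllers with three bounded continuous derivatives and for every closed inert subspace $S$ (Theorems~\ref{thm:banach} and~\ref{thm:extended}). Inertness is the well-posedness condition of Definition~\ref{def:inert}. If the plant has a delay, the equivalence holds for closed subspaces of causal maps under continuity alone (Theorem~\ref{thm:delay}).

\item We extend quadratic invariance to a condition, Newton invariance, that involves no feedback inverse. For closed inert subspaces with all derivatives bounded, it is necessary for convexity. It is sufficient if the maps are also Gevrey or the plant has a delay (Theorems~\ref{thm:test} and~\ref{thm:extended}).

\item Under the hypotheses of Theorem~\ref{thm:banach} and rank assumptions on $P_{12}$ and $P_{21}$, we characterize convexity of $C$, allowing disturbances to enter the nonlinearity (Corollary~\ref{cor:closedloop}). We also show by example that several simpler extensions of quadratic invariance do not characterize convexity.
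\end{enumerate}

After a review of earlier work, Section~\ref{sec:prelim} sets up the classes of maps. Section~\ref{sec:main} contains the theorems and their proofs, Section~\ref{sec:examples} the examples, and Section~\ref{sec:conclusion} the remaining questions.

\subsection{Prior work}

Ho and Chu~\cite{hochu} reduced partially nested team problems to static ones. Rotkowitz and Lall~\cite{RL02,RL06} introduced quadratic invariance for linear systems. An algebraic treatment appears in~\cite{LL14} and the converse in~\cite{LL16}. Later work obtains convex problems by constraining system responses~\cite{sls} or by restricting the set of controllers~\cite{si}. Lee~\cite{lee} recently characterized when changes of variables used in linear matrix inequalities give convex sets. All of these concern linear plants.

The parameter $h(K)$ for nonlinear plants goes back to Desoer and Liu~\cite{desoer}. Rotkowitz~\cite{R06} showed, under technical conditions, that $h(S)=S$ for nonlinear systems if
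\begin{equation}\label{eq:composition}
E(I\pm GK)\in S\qquad\text{for all }E,K\in S.
\end{equation}
Wu and Lall~\cite{wulall} also study information constraints under a nonlinear Youla parameterization. Condition~\eqref{eq:composition} is not necessary, as Section~\ref{sec:examples} shows. The closest converse we know is that of Lin and Bitar~\cite{linbitar}; see also~\cite{R08}. For a linear plant on a finite horizon, with nonlinear controllers constrained by an information graph, they show that the Youla parameters form a convex set exactly when the information structure is partially nested. We are not aware of an earlier converse for nonlinear plants and general subspaces.

Our proofs borrow several devices. Step~1 in the proof of Theorem~\ref{thm:banach} is the argument of~\cite{LL16}. Step~2 uses a convex series, as in the open mapping theorem~\cite{jameson}. Absorbing growing constants by rapid convergence is the idea of Kolmogorov, Nash and Moser; see~\cite{moser}. The Nash--Moser scheme uses smoothing operators, which need not preserve $S$, and convexity is what lets us do without them. The Gevrey norms are of the kind used in~\cite{marco}.

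%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{sec:prelim}

Vector spaces are real and derivatives are Fr\'echet derivatives. The open ball of radius $R$ about the origin is $B_R$. For a bounded open set $U$, put $\norm{F}_{k,U}=\max_{0\le j\le k}\sup_U\norm{D^jF}$.

\subsubsection*{Banach spaces}

We use three classes of maps between Banach spaces.
\begin{itemize}
\item $\F^3$ consists of the $C^3$ maps whose derivatives of orders $1$, $2$ and $3$ are bounded.
\item $\F^\infty$ consists of the $C^\infty$ maps whose derivatives of each positive order are bounded.
\item For fixed $\sigma\ge1$, the Gevrey class $\Gev$ consists of those $F\in\F^\infty$ such that for each $R$ there is an $a$ with $\norm{D^kF}\le a^{k+1}k!^{\sigma}$ on $B_R$ for all $k\ge0$.
\end{itemize}
All three contain the bounded linear maps. On $\R$ they contain $\sin$ and $\tanh$, and they contain bump functions if $\sigma>1$. The symbol $\F$ stands for any one of these classes.

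For a set $A\subseteq\F$, let $[A]_U$ be the set of $F\in\F$ with $\inf_{K\in A}\norm{F-K}_{2,U}=0$. We call $S\subseteq\F$ \eemph{closed} if $S=\bigcap_R[S]_{B_R}$. For sets of linear maps this is closedness in operator norm.

Let $G:\U\to\Y$ belong to $\F$. Define $M_G$ to be the set of $K:\Y\to\U$ in $\F$ for which $I-GK$ is a diffeomorphism of $\Y$ with Lipschitz inverse. Each class is preserved by composition and by taking such inverses. This follows from the chain rule, together with (G1) and (G2) below in the case of $\Gev$. If $K\in M_G$ and $Q=h(K)$, then
\begin{equation}\label{eq:inverse}
I+GQ=(I-GK)^{-1},\qquad K=Q(I-GK),\qquad Q=K(I+GQ).
\end{equation}
Hence $h_G$ is a bijection from $M_G$ to $M_{-G}$, and $h^{-1}=h_{-G}$. Differentiating the last two identities gives $DQ-DK=DQ\,DG\,DK=DK\,DG\,DQ$, and therefore
\begin{equation}\label{eq:jacobian}
(I+DQ\,DG)^{-1}=I-DK\,DG.
\end{equation}
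Here $DK$ is evaluated at $y$, $DG$ at $K(y)$, and $DQ$ at $y-GK(y)$.

\begin{defn}\label{def:inert}
A subspace $S\subseteq\F$ is \eemph{inert} with respect to $G$ if $S\subseteq M_G\cap M_{-G}$ and, for each $K\in S$, the Lipschitz constants of $(I\pm G(sK))^{-1}$ are bounded for $0\le s\le1$.
\end{defn}

For linear maps this says only that $I-GK$ is invertible for every $K\in S$. We will need the fact that $h$ is stable under perturbations that are small on a bounded set, however large they are elsewhere.

\begin{lem}\label{lem:local}
Suppose $G\in\F$, $K,K'\in M_G$ and $0<\delta\le1$. Let $\psi=I-GK$, and let $U,V$ be bounded open sets such that $U$ contains the ball of radius $\delta$ about each point of $\psi^{-1}(V)$. If $\norm{K'-K}_{0,U}\le\delta/\kappa$ and $\norm{K'-K}_{2,U}\le1/\kappa$, then
\[
\norm{h(K')-h(K)}_{j,V}\le\kappa\norm{K'-K}_{j,U}\qquad\text{for }j=0,2.
\]
The constant $\kappa$ depends only on bounds for the derivatives of $G$ and $K$ of orders $1$ to $3$ and for the Lipschitz constant of $\psi^{-1}$.
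\end{lem}

\begin{proof}
Write $d_j=\norm{K'-K}_{j,U}$ and $\psi'=I-GK'$. The chain rule gives $\norm{\psi'-\psi}_{j,U}=O(d_j)$ for $j\le2$. Fix $w\in V$ and let $y=\psi^{-1}(w)$. For large $\kappa$, the map $x\mapsto\psi^{-1}(w+\psi(x)-\psi'(x))$ is a contraction of the closed ball of radius $\delta/2$ about $y$. Its fixed point $y'$ satisfies $\psi'(y')=w$ and $\norm{y'-y}=O(d_0)$. Since $\psi'$ is injective, $h(K')(w)=K'(y')$. This proves the case $j=0$.

Because $K,\psi\in\F^3$, the first two derivatives of $K'$ and $\psi'$ at $y'$ differ by $O(d_2)$ from those of $K$ and $\psi$ at $y$. For large $\kappa$ it follows that $D\psi'(y')^{-1}-D\psi(y)^{-1}=O(d_2)$. The first two derivatives of $h(K')$ at $w$ are polynomial expressions in $DK'$, $D^2K'$, $(D\psi')^{-1}$ and $D^2\psi'$ at $y'$. This proves the case $j=2$.
\end{proof}

\subsubsection*{Gevrey estimates}

For a smooth map on a given set, put $m_k(F)=k!^{-\sigma}\sup\norm{D^kF}$ and $|F|_\rho=\sum_{k\ge0}m_k(F)\rho^k$. By the Leibniz rule, $|\cdot|_\rho$ is submultiplicative for pointwise products. Fa\`a di Bruno's formula and the inequality $j!\,k_1!\cdots k_j!\le(k_1+\dots+k_j)!$, valid for $k_i\ge1$, give
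\[
m_k(H\circ F)\le\sum_{j=1}^k m_j(H)\sum_{\substack{k_1+\dots+k_j=k\\ k_i\ge1}}m_{k_1}(F)\cdots m_{k_j}(F)\qquad(k\ge1),
\]
where $m_j(H)$ is taken over the range of $F$. Suppose $m_j(H)\le a^{j+1}$ for all $j$. We record three standard estimates.
\begin{enumerate}[(G1)]
\item If $\sum_{k\ge1}m_k(F)\rho^k\le1/(2a)$, then $|H\circ F|_\rho\le2a$. This follows by summing over $k$.
\item If $F$ is a restriction of $H^{-1}$ and $\norm{DF}\le L$, then $\sum_{k\ge1}m_k(F)\rho^k\le2L\rho$ for small $\rho$. To see this, isolate the term $j=1$ in $D^k(H\circ F)=0$ for $k\ge2$. The partial sums then satisfy $\beta_n\le L\rho+L\sum_{j\ge2}a^{j+1}\beta_{n-1}^j$, and induction applies.
\item If $\rho_0/2\le\rho'<\rho\le\rho_0$, then $|DF|_{\rho'}\le\kappa(\rho-\rho')^{-\sigma}|F|_\rho$, with $\kappa$ depending on $\sigma$ and $\rho_0$. This follows from $m_k(DF)=(k+1)^\sigma m_{k+1}(F)$.
\end{enumerate}

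\subsubsection*{Extended spaces}

To allow unstable systems, let $\U$ and $\Y$ be spaces of vector-valued signals in $\ell_{pe}$ or $L_{pe}$, where $1\le p\le\infty$. Let $\Pi_t$ keep a signal on $[0,t)$ and set it to zero afterwards. A map $F$ is causal if $\Pi_tF=\Pi_tF\Pi_t$ for all $t$. It then induces a map $F_{[t]}$ between the Banach spaces of signals on $[0,t)$. For a set of causal maps, write $S_{[t]}=\{K_{[t]}:K\in S\}$.

A causal map is continuous, or belongs to $\F$, if this is true of every $F_{[t]}$. A subspace $S\subseteq\F$ of causal maps is inert if every $S_{[t]}$ is inert with respect to $G_{[t]}$. The inverses on different horizons are then consistent, so $h^{\pm1}(K)$ is causal for $K\in S$ and can be computed on each horizon separately. The subspace is closed if it contains every causal $F\in\F$ such that $F_{[t]}\in[S_{[t]}]_{B_R}$ for all $t$ and $R$.

The plant \eemph{has a delay} if there is a $\tau>0$ with $\Pi_{t+\tau}G=\Pi_{t+\tau}G\Pi_t$ for all $t\ge0$. In discrete time this is strict causality. On $[0,n\tau)$, the equation $y=w\pm GK(y)$ is then solved by $n$ substitutions. So if $G\in\F$ has a delay, every subspace of causal maps in $\F$ is inert. By Picard iteration and Gronwall's inequality, the same is true in $L_{\infty e}$ for the plant $\dot x=f(x,u)$, $x(0)=0$, with output $g(x)$, where $f,g\in\F^3$ vanish at the origin and $\F=\F^3$.

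\subsubsection*{Quadratic invariance}

A subspace $S$ of linear maps is \eemph{quadratically invariant} under a linear $G$ if $KGK\in S$ whenever $K\in S$. The following is the result we extend. Our proofs do not depend on it.

\begin{thm}[from \cite{LL16}]\label{thm:LL}
Let $G$ be causal, linear and time-invariant on $\ell_{2e}$ or $L_{2e}$. Let $S$ be a closed subspace of such maps that is inert in the sense of~\cite{RL06}. Then convexity of $h(S)$, the equality $h(S)=S$, and quadratic invariance of $S$ are equivalent.
\end{thm}

Inertness in the sense of~\cite{RL06} makes every $I-GK$ causally invertible, so it implies ours. The paper~\cite{LL16} also has a Banach space version, which we discuss after Theorem~\ref{thm:banach}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Main results}\label{sec:main}

We first define the condition that takes the place of quadratic invariance. For smooth $K,E:\Y\to\U$, let
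\begin{equation}\label{eq:newton}
\N_G(K,E)(y)=K(y)+\bigl(I-DK(y)\,DG(K(y))\bigr)\bigl(E(y-GK(y))-K(y)\bigr).
\end{equation}
This is one step of Newton's method for the equation $h(K)=E$, although no inverse appears in it. Let $\overline S$ be the set of smooth maps $F$ with $\inf_{K\in S}\norm{F-K}_{k,B_R}=0$ for all $k$ and $R$. We need this closure because the derivatives of~\eqref{eq:newton} may be unbounded on $\Y$.

\begin{defn}\label{def:newton}
A subspace $S\subseteq\F^\infty$ is \eemph{Newton invariant} under $G\in\F^\infty$ if $\N_G(K,E)$ and $\N_{-G}(K,E)$ lie in $\overline S$ for all $K,E\in S$. On extended spaces we require this on every finite horizon.
\end{defn}

For linear maps,
\[
\N_G(K,E)=KGK+(I-KG)E(I-GK),
\]
and the second term is the Bergman operator of Jordan theory~\cite{loos}. Taking $E=0$ shows that a closed Newton invariant subspace of linear maps is quadratically invariant. Conversely, a quadratically invariant subspace contains $K*E=KGE+EGK$ by polarization, and so it contains $2KGEGK=K*(K*E)-(KGK)*E$. The two notions therefore agree for closed subspaces in the linear case.

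\subsection{Banach space results}\label{sec:banach}

Our main theorem says that $h(S)$ can be convex only by being equal to $S$.

\begin{thm}\label{thm:banach}
Suppose $\U$ and $\Y$ are Banach spaces and $\F$ is one of $\F^3$, $\F^\infty$, $\Gev$. Suppose $G\in\F$ with $G(0)=0$, and $S\subseteq\F$ is a closed inert subspace. Then $h(S)$ is convex if and only if $h(S)=S$.
\end{thm}

\begin{proof}
One direction is immediate. For the other, let $T=h(S)$ be convex, and note that $0\in T$. Let $\gamma\ge1$ bound the derivatives of $G$ of orders $1$ to $3$.

\medskip\noindent\emph{Step 1: $T\subseteq S$.}
Let $Q\in T$ and $0<\alpha\le1$. Then $\alpha Q\in T$, so $S$ contains
\begin{equation}\label{eq:limit}
\alpha^{-1}h^{-1}(\alpha Q)=Q\,(I+G(\alpha Q))^{-1}.
\end{equation}
The derivatives of $G(\alpha Q)$ of orders $1$ to $3$ are $O(\alpha)$ on $\Y$, and its values are $O(\alpha)$ on bounded sets. Since $Q\in\F^3$, the map~\eqref{eq:limit} tends to $Q$ in each $\norm{\cdot}_{2,B_R}$ as $\alpha\to0$. Hence $Q\in S$.

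\medskip\noindent\emph{Step 2: small elements of $S$ are local limits of elements of $T$.}
We claim that there is a $c>0$, depending only on $\gamma$, such that for $F\in S$, $R>0$ and $0<\delta\le1$,
\begin{equation}\label{eq:small}
\norm{F}\le c\delta\ \text{ and }\ \norm{D^2F}\le1/\delta\ \text{ on }B_{R+\delta}
\quad\Longrightarrow\quad F\in[T]_{B_R}.
\end{equation}
Define $F_0=2F$ and $F_{n+1}=2(F_n-h(F_n))$. These maps lie in $S$ by Step~1, and
\[
F=\sum_{j=0}^{n-1}2^{-j-1}h(F_j)+2^{-n-1}F_n.
\]
The sum belongs to $T$, because $T$ is convex and contains $0$. It is thus enough to prove that $\norm{F_n}_{2,B_R}\to0$.

Consider a single iteration. Suppose $K\in S$ satisfies
\[
\norm K\le\eta,\qquad\norm{DK}\le b\le\frac1{2\gamma},\qquad\norm{D^2K}\le m,\qquad\norm{D^3K}\le l
\]
on $B_r$, where $m\ge1$. For $w\in B_{r-\gamma\eta}$, the map $y\mapsto w+GK(y)$ is a contraction of the closed ball of radius $\gamma\eta$ about $w$. So $y=(I-GK)^{-1}(w)$ lies in that ball, and $\norm{K(w)-h(K)(w)}\le\gamma b\eta$. By the chain rule, the first three derivatives of $(I-GK)^{-1}$ at $w$ are bounded by $2$, $O(m)$ and $O(l+m^2)$. It follows that on $B_{r-\gamma\eta}$ the map $K^+=2(K-h(K))$ satisfies
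\begin{equation}\label{eq:onestep}
\norm{K^+}\le2\gamma b\eta,\qquad\norm{D^2K^+}\le Am,\qquad\norm{D^3K^+}\le A(l+m^2),
\end{equation}
where $A\ge2$ depends only on $\gamma$. We also use the following consequence of Taylor's formula, valid for any $C^2$ map $H$ and $\ell>0$:
\begin{equation}\label{eq:landau}
\sup_{B_{r-\ell}}\norm{DH}\le\frac2\ell\sup_{B_r}\norm H+\frac\ell2\sup_{B_r}\norm{D^2H}.
\end{equation}

Define numbers by $a_0=2c$, $b_n=3A^n\sqrt{a_n}$ and $a_{n+1}=2\gamma b_na_n$. With $\lambda=A\sqrt{2\gamma}$ we have $b_{n+1}=\lambda b_n^{3/2}$, so
\[
\lambda^2b_n=(\lambda^2b_0)^{(3/2)^n}.
\]
Choose $c$ so small that $\lambda^2b_0<1$ and $\sum_nb_n\le1/(4\gamma)$. Put $R_n=R+\delta-2\delta\sum_{j<n}b_j$, so that $R_n\ge R+\delta/2$. We show by induction that
\[
\norm{F_n}\le a_n\delta,\qquad\norm{D^2F_n}\le2A^n/\delta,\qquad\norm{D^3F_n}\le l_n\qquad\text{on }B_{R_n},
\]
where $l_0=\sup\norm{D^3F_0}$ and $l_{n+1}=A(l_n+4A^{2n}/\delta^2)$. The case $n=0$ is the hypothesis of~\eqref{eq:small}. Given the bounds for $n$, inequality~\eqref{eq:landau} with $\ell=\delta\sqrt{a_n}\le\delta b_n$ gives $\norm{DF_n}\le(2+A^n)\sqrt{a_n}\le b_n$ on $B_{R_n-\delta b_n}$. Since $\gamma a_n\le b_n$, the estimates~\eqref{eq:onestep} give the bounds for $n+1$.

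In particular $\norm{F_n}\le b_n$ and $\norm{DF_n}\le b_n$ on $B_{R+\delta/2}$. For large $n$, apply~\eqref{eq:landau} to $H=DF_n$ with $\ell=\sqrt{b_n}$. This gives $\norm{D^2F_n}\le(2+l_n/2)\sqrt{b_n}$ on $B_R$. The bound tends to zero, because $l_n$ grows at most exponentially while $b_n$ decays doubly exponentially. This proves~\eqref{eq:small}.

\medskip\noindent\emph{Step 3: continuation along a ray.}
Fix $Q\in S$. For $0\le s\le2$ put
\begin{equation}\label{eq:path}
\chi_s=I+G(sQ),\qquad K_s=h^{-1}(sQ)=sQ\chi_s^{-1},
\end{equation}
so that $I-GK_s=\chi_s^{-1}$. By inertness applied to $2Q$, the maps $\chi_s^{\pm1}$ have a common Lipschitz constant $L\ge1$. Hence the derivatives of $K_s$ of orders $1$ to $3$ are bounded uniformly in $s$. By the implicit function theorem, $(s,y)\mapsto K_s(y)$ is $C^3$, with derivatives bounded on bounded sets. Moreover
\begin{equation}\label{eq:speed}
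\norm{\chi_t^{-1}\chi_s(w)-w}\le L\gamma|s-t|\,\norm{Q(w)}\le\kappa_1|s-t|(1+\norm w)
\end{equation}
for a constant $\kappa_1$. Set $\kappa_0=3+9\kappa_1$. This constant depends only on $G$ and $Q$.

Fix $R_*\ge1$. We claim that for all sufficiently small $\eps>0$, all $1\le R\le R_*$ and all $2\eps\le s\le1$,
\begin{equation}\label{eq:advance}
sQ\in[T]_{B_{(1+\kappa_0\eps)R}}\quad\Longrightarrow\quad(s+\eps/2)Q\in[T]_{B_R}.
\end{equation}
In the proof of this claim, implied constants depend only on $G$, $Q$ and $R_*$.

Let $U=\chi_{s+\eps}(B_{R+2\eps})$ and $s-2\eps\le t\le s$. By~\eqref{eq:speed}, the $\eps$-neighborhood of $\chi_t^{-1}(U)$ lies in $B_{(1+\kappa_0\eps)R}$. On this ball $tQ$ is a limit of elements of $T$, since $sQ$ is and $(t/s)T\subseteq T$. Lemma~\ref{lem:local}, applied to the plant $-G$ and the map $tQ$, shows that $K_t\in[S]_U$. As $S$ is a subspace,
\[
3K_s-3K_{s-\eps}+K_{s-2\eps}\in[S]_U.
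\]
This map differs from $K_{s+\eps}$ by a third difference in the parameter. Hence there is a $K'\in S$ with
\[
\norm{K'-K_{s+\eps}}_{0,U}=O(\eps^3),\qquad\norm{K'-K_{s+\eps}}_{2,U}=O(\eps).
\]
Apply Lemma~\ref{lem:local} to $G$ and $K_{s+\eps}$, with $V=B_{R+\eps}$ and $\delta=\eps/L$. It shows that $E=(s+\eps)Q-h(K')$ satisfies $\norm E_{0,V}=O(\eps^3)$ and $\norm E_{2,V}=O(\eps)$. By Step~1, $E\in S$. Now put
\[
\theta=\frac{\eps}{2(s+\eps)}\ge\frac\eps4,\qquad F=\frac{1-\theta}{\theta}\,E.
\]
On $B_{R+\eps}$ we have $\norm F=O(\eps^2)$ and $\norm{D^2F}=O(1)$. For small $\eps$, implication~\eqref{eq:small} with $\delta=\eps$ gives $F\in[T]_{B_R}$. The set $[T]_{B_R}$ is convex, so it contains
\[
(1-\theta)h(K')+\theta F=(1-\theta)(s+\eps)Q=(s+\eps/2)Q.
\]
This proves~\eqref{eq:advance}.

Now take any $R\ge1$ and let $R_*=e^{2\kappa_0}R$. By~\eqref{eq:small} with $\delta=1$, there is an $s_0\in(0,1)$ with $s_0Q\in[T]_{B_{R_*}}$. Choose $n$ large, set $\eps=2(1-s_0)/n$, and apply~\eqref{eq:advance} $n$ times. Since $(1+\kappa_0\eps)^n\le e^{2\kappa_0}$, we obtain $Q\in[T]_{B_R}$. As $R$ is arbitrary, Lemma~\ref{lem:local} for $-G$ gives
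\begin{equation}\label{eq:end}
h^{-1}(Q)\in[S]_{B_R}\qquad\text{for every }R.
\end{equation}
Finally, $S$ is closed, so $h^{-1}(Q)\in S$. Thus $S\subseteq T$.
\end{proof}

For an odd plant, Step~1 is enough and inertness can be dropped. Suppose $S$ is closed and invariant under real scalings, and $h(S\cap M_G)=\Gamma\cap M_{-G}$ with $\Gamma$ star-shaped about $0$. Small multiples of any map in $\F$ lie in $M_{-G}$, so Step~1 gives $h(S\cap M_G)\subseteq S\cap M_{-G}$. If $G(-u)=-G(u)$, then $M_{-G}=-M_G$ and $h^{-1}(Q)=-h(-Q)$, so equality holds. For linear maps this is the Banach space theorem of~\cite{LL16}. Steps~2 and~3 are needed for plants without this symmetry.

We next turn the equality $h(S)=S$ into a test that does not require closing the loop.

\begin{thm}\label{thm:test}
Suppose the hypotheses of Theorem~\ref{thm:banach} hold with $\F=\Gev$. Then the following are equivalent.
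\begin{enumerate}[(i)]
\item $S$ is Newton invariant under $G$.
\item $h(S)=S$.
\item $h(S)$ is convex.
\end{enumerate}
If instead $\F=\F^\infty$, then (ii) and (iii) are equivalent and imply (i).
\end{thm}

\begin{proof}
The equivalence of (ii) and (iii) is Theorem~\ref{thm:banach}.

\smallskip\noindent(ii)$\implies$(i).
Let $K,E\in S$, and put $Q=h(K)$ and $Q_\lambda=Q+\lambda(E-Q)$. Then $K^\lambda=h^{-1}(Q_\lambda)\in S$ for every real $\lambda$. By~\eqref{eq:inverse}, $K^\lambda(y)$ is the unique solution $u$ of
\[
u-Q_\lambda(y-G(u))=0.
\]
At $\lambda=0$ and $u=K(y)$, the derivative of the left side in $u$ has the bounded inverse~\eqref{eq:jacobian}. All derivatives of the left side are bounded on bounded sets. The implicit function theorem therefore shows that $K^\lambda(y)$ is smooth in $(\lambda,y)$, with bounded derivatives, for $y\in B_R$ and $\lambda$ in an interval about $0$ that depends on $R$. Differentiating the equation gives
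\[
\frac{\partial K^\lambda(y)}{\partial\lambda}\bigg|_{\lambda=0}
=(I-DK\,DG)\,(E-Q)(y-GK(y))=\N_G(K,E)(y)-K(y).
\]
The difference quotients lie in $S$ and converge in every $\norm\cdot_{k,B_R}$. Hence $\N_G(K,E)\in\overline S$. Since $h_{-G}(S)=S$, the same argument applies to $-G$.

\smallskip\noindent(i)$\implies$(ii).
Fix $Q\in S$ and a ball $B=B_R$. Let $\mathcal S$ be the closure of the restrictions of $S$ to $B$ in the Fr\'echet space defined by the norms $\norm\cdot_{k,B}$, $k\ge0$. Formula~\eqref{eq:newton} uses $K$ only through $K(y)$ and $DK(y)$. So $K\mapsto\N_G(K,sQ)$ is a continuous map of this Fr\'echet space, and by (i) it maps $\mathcal S$ into itself.

Define $K_s$ by~\eqref{eq:path}. The derivative of $(s,w)\mapsto(s,\chi_s(w))$ has an inverse that is bounded on bounded sets. By (G1) and (G2), the map $(s,y)\mapsto K_s(y)$ therefore satisfies Gevrey bounds on $[0,1]\times B$. We will find an $\eps>0$ such that, for $s,t\in[0,1]$,
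\begin{equation}\label{eq:newtonstep}
K_t\in\mathcal S\ \text{ and }\ |s-t|\le\eps\quad\Longrightarrow\quad K_s\in\mathcal S.
\end{equation}

Write $K=K_s+e$. By~\eqref{eq:newton}, the value of $\N_G(K,sQ)-K_s$ at $y$ is $\Theta(y,e(y),De(y))$, where
\begin{align*}
\Theta(y,v,X)&=v+\bigl(I-(DK_s(y)+X)\,DG(K_s(y)+v)\bigr)\,r(y,v),\\
r(y,v)&=sQ\bigl(y-G(K_s(y)+v)\bigr)-K_s(y)-v.
\end{align*}
By~\eqref{eq:inverse} we have $r(y,0)=0$, so $\Theta(y,0,X)=0$. By~\eqref{eq:jacobian},
\[
\partial_v\Theta(y,0,0)=I-(I-DK_s\,DG)(I+s\,DQ\,DG)=0.
\]
Writing $\xi=(v,X)$, Taylor's formula gives
\[
\Theta(y,\xi)=H(y,\xi)[\xi,\xi],\qquad H(y,\xi)=\int_0^1(1-\mu)\,\partial_\xi^2\Theta(y,\mu\xi)\,d\mu.
\]
The map $H$ satisfies Gevrey bounds for $y\in B$ and $\norm\xi\le1$, uniformly in $s$. Apply (G1) to $H$ and $y\mapsto(y,\xi(y))$. We obtain $\rho_0,\eta,\kappa>0$, independent of $s$, such that for every smooth map $\xi$ on $B$,
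\begin{equation}\label{eq:quadratic}
\rho\le\rho_0\ \text{ and }\ |\xi|_\rho\le\eta\quad\Longrightarrow\quad|\Theta(\cdot,\xi)|_\rho\le\kappa|\xi|_\rho^2.
\end{equation}
After decreasing $\rho_0$, we also have $|K_t-K_s|_{\rho_0}=O(|t-s|)$.

Suppose $K_t\in\mathcal S$, and iterate $\N_G(\cdot,sQ)$ starting from $K_t$. Denote the iterates by $K_s+e_n$; they all lie in $\mathcal S$. Let $\rho_n=\rho_0(1+2^{-n})/2$ and $x_n=|(e_n,De_n)|_{\rho_{n+1}}$. By (G3), $x_0=O(|t-s|)$. By (G3) and~\eqref{eq:quadratic}, there is a constant $\kappa'\ge1$ such that
\[
x_{n+1}\le\kappa'2^{n\sigma}x_n^2\qquad\text{whenever }x_n\le\eta.
\]
Under the same condition, the numbers $z_n=\kappa'2^{(n+1)\sigma}x_n$ satisfy $z_{n+1}\le z_n^2$. Choose $\eps$ so that $z_0\le\min(\eta,1/2)$. By induction $x_n\le\eta$ for all $n$, and $x_n\to0$. Thus $|e_n|_{\rho_0/2}\to0$, which implies convergence in each $\norm\cdot_{k,B}$. This proves~\eqref{eq:newtonstep}.

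Since $K_0=0$, finitely many applications of~\eqref{eq:newtonstep} give $K_1\in\mathcal S$. So~\eqref{eq:end} holds, and closedness gives $h^{-1}(S)\subseteq S$. Repeating the argument for $-G$ gives $h(S)\subseteq S$.
\end{proof}

We now pass to the closed-loop maps. In a nonlinear plant, process noise usually acts inside the nonlinearity. We therefore split the disturbance as $w=(d,v)$ and allow the map $G$ in~\eqref{eq:loop} to depend on $d$. As before, $C$ is the set of achievable maps $w\mapsto z$.

\begin{cor}\label{cor:closedloop}
Suppose $G_d$ and $S$ satisfy the hypotheses of Theorem~\ref{thm:banach} for each $d$. Suppose also that $P_{12}$ is injective and that $v\mapsto P_{21}(d,v)$ is onto $\Y$ for each $d$. Then the following are equivalent.
\begin{enumerate}[(i)]
\item $C$ is convex.
\item The restriction of $h_{G_d}$ to $S$ does not depend on $d$, and it maps $S$ onto $S$.
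\end{enumerate}
In this case $C=P_{11}+P_{12}SP_{21}$.
\end{cor}

\begin{proof}
In closed loop, $u=h_{G_d}(K)(P_{21}(d,v))$. So (ii) gives the formula for $C$, and hence (i).

Conversely, by the assumptions on $P_{12}$ and $P_{21}$, the set $C$ is an injective affine image of the set of families $(h_{G_d}(K))_d$ with $K\in S$. If $C$ is convex, so is this set of families. Then each $h_{G_d}(S)$ is convex, and so equals $S$. Moreover, for $K\in S$ and $0<\alpha\le1$, there is a single $K_\alpha\in S$ with $h_{G_d}(K_\alpha)=\alpha h_{G_d}(K)$ for all $d$. By~\eqref{eq:limit}, $K_\alpha/\alpha$ tends to $h_{G_d}(K)$ as $\alpha\to0$, for every $d$. These maps are therefore all equal.
\end{proof}

\subsection{Extended space results}\label{sec:extended}

The results carry over to causal systems on an infinite horizon. Linear maps belong to $\Gev$, so the next theorem contains Theorem~\ref{thm:LL}.

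\begin{thm}\label{thm:extended}
Suppose $\U$ and $\Y$ are extended spaces, $G\in\F$ is causal with $G(0)=0$, and $S\subseteq\F$ is a closed inert subspace of causal maps. Then $h(S)$ is convex if and only if $h(S)=S$. If $\F$ is $\F^\infty$ or $\Gev$, these conditions imply that $S$ is Newton invariant. They are equivalent to Newton invariance if $\F=\Gev$, or if $\F=\F^\infty$ and $G$ has a delay.
\end{thm}

\begin{proof}
The subspaces $S_{[t]}$ need not be closed, so we check where closedness was used. Suppose $h(S)$ is convex. The limit in Step~1 of Theorem~\ref{thm:banach} holds on every horizon, so $h(S)\subseteq S$. Hence $h(S_{[t]})$ is a convex subset of the inert subspace $S_{[t]}$. This is all that Steps~2 and~3 require in order to reach~\eqref{eq:end}. So~\eqref{eq:end} holds on every horizon, and closedness of $S$ gives $h^{-1}(S)\subseteq S$.

In Theorem~\ref{thm:test}, the proof of (ii)$\implies$(i) does not use closedness. The proof of (i)$\implies$(ii) uses it only after reaching~\eqref{eq:end}. Both therefore carry over in the same way.

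Finally, suppose $\F=\F^\infty$, the plant has delay $\tau$, and $S$ is Newton invariant. Fix $Q\in S$, work on a fixed horizon, and let $K^*=h^{-1}(Q)$. The iterates $K^0=0$, $K^{n+1}=\N_G(K^n,Q)$ are causal, and they lie in $\overline S$ by continuity of~\eqref{eq:newton}. They can be written as
\[
K^{n+1}=Q(I-GK^n)-DK^n\,DG(K^n)\,\bigl[Q(I-GK^n)-K^n\bigr].
\]
Suppose $K^n$ and $K^*$ agree before time $n\tau$. By~\eqref{eq:inverse} and the delay, the first term agrees with $K^*$ before time $(n+1)\tau$. The bracket vanishes before time $n\tau$. Since $DG(u)$ has delay $\tau$ and $DK^n(y)$ is causal, the second term vanishes before time $(n+1)\tau$. So the iteration reaches $K^*$ in finitely many steps, and~\eqref{eq:end} holds on every horizon. The same is true for $-G$, and hence $h(S)=S$.
\end{proof}

Corollary~\ref{cor:closedloop} holds under the hypotheses of Theorem~\ref{thm:extended}, with the same proof.

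When the plant has a delay, a different argument removes all smoothness and growth conditions. It covers hard saturations, dead zones and polynomial nonlinearities. For continuous causal maps, write $K_j\to K$ if on each horizon $K_j(y_j)\to K(y)$ whenever $y_j\to y$. This is uniform convergence on compact sets.

\begin{thm}\label{thm:delay}
Suppose $G$ is continuous and has a delay, with $G(0)=0$. Suppose $S$ is a subspace of continuous causal maps that is closed under the convergence just defined. Then $h(S)$ is convex if and only if $h(S)=S$. If in addition $\Pi_tK\in S$ for all $K\in S$ and all $t$, these conditions are equivalent to~\eqref{eq:composition}.
\end{thm}

\begin{proof}
On each horizon, $h^{\pm1}(K)$ is obtained from $G$ and $K$ by finitely many sums and compositions. Hence $h^{\pm1}$ preserve continuity and convergence of sequences, and
\begin{equation}\label{eq:twolimits}
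\alpha^{-1}h^{\pm1}(\alpha K)\to K\qquad\text{as }\alpha\to0.
\end{equation}
In particular $T=h(S)$ is closed under limits of sequences. Suppose $T$ is convex.

Let $\tau$ be the delay and write $\pi_n=\Pi_{n\tau}$. We show by induction that $\pi_nT$ is a subspace, starting from $\pi_0T=\{0\}$. Put
\[
V_n=\{\pi_{n+1}E: E\in S,\ \pi_nE=0\}.
\]
The maps $\pi_nK$ and $\pi_nh(K)$ determine each other, and they determine $\pi_{n+1}(I-GK)^{-1}$. So the fiber of the projection $\pi_{n+1}T\to\pi_nT$ over $\pi_nh(K)$ is the affine space
\[
\pi_{n+1}h(K)+V_n(I-GK)^{-1}.
\]
Suppose $\pi_nT$ is a subspace, and let $b,b'\in\pi_nT$. By convexity, averaging the fibers over $b$ and $2b'-b$ gives a subset of the fiber over $b'$. The direction space of the fiber over $b$ is thus contained in that of the fiber over $b'$. By symmetry all the direction spaces coincide, that is,
\begin{equation}\label{eq:fibers}
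V_n(I-GK)^{-1}=V_n\qquad\text{for all }K\in S.
\end{equation}
Modulo $V_n$, the set $\pi_{n+1}T$ is therefore the graph of a function on $\pi_nT$. This graph is convex and contains $0$, so the function is linear. Hence $\pi_{n+1}T$ is a subspace.

Let $Q\in T$ and $\lambda\in\R$. For every $n$, some element of $T$ agrees with $\lambda Q$ before time $n\tau$. These elements converge to $\lambda Q$, so $\lambda Q\in T$. Both $S$ and $T$ are now known to be closed under scalings and limits. Then~\eqref{eq:twolimits} gives $S\subseteq T$ and $T\subseteq S$.

For the last assertion, suppose $S$ is closed under truncation and $h(S)=S$. Each $E\in S$ is the convergent sum of the maps $(\pi_{n+1}-\pi_n)E\in V_n\subseteq S$. By~\eqref{eq:fibers}, $E(I-GK)\in S$. Applying this to $-G$ gives $E(I+GK)\in S$. Conversely, if~\eqref{eq:composition} holds and $Q\in S$, the iterates $K^0=0$, $K^{n+1}=Q(I\pm GK^n)$ stay in $S$ and converge to $h^{\pm1}(Q)$. Hence $h(S)=S$.
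\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Examples}\label{sec:examples}

\subsubsection*{Constraints on the Jacobian}

Let $\Sigma$ be a closed subspace of bounded linear maps between the Banach spaces $\Y$ and $\U$, and let
\[
S=\{K\in\F^3: DK(y)\in\Sigma\text{ for all }y\}.
\]
This subspace is closed. Sparsity and delay patterns have this form, since an input ignores a measurement exactly when a partial derivative vanishes identically. Suppose $G\in\F^3$ and $S$ is inert. Then \emph{$h(S)$ is convex if and only if $\Sigma$ is quadratically invariant under every linearization $DG(u)$.}

To see this, note that the derivative of $h^{\pm1}(K)$ at $y\mp GK(y)$ is $A(I\mp JA)^{-1}$, where $A=DK(y)$ and $J=DG(K(y))$. The affine controllers $K(y)=u+sAy$ with $A\in\Sigma$ belong to $S$. So $I-sJA$ is invertible for $J=DG(u)$ and every real $s$. If $h(S)$ is convex, Theorem~\ref{thm:banach} gives $sA(I-sJA)^{-1}\in\Sigma$, and the coefficient of $s^2$ is $AJA$. Conversely, quadratic invariance gives $A(JA)^n\in\Sigma$ by polarization and induction. The analytic function $s\mapsto A(I-sJA)^{-1}$ then takes values in $\Sigma$ on all of $\R$. Taking $s=\pm1$ gives $h(S)=S$.

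Checking one operating point is not enough. A coupling that is absent for small inputs and present for large ones can destroy convexity.

\subsubsection*{A convex example without the composition property}

Let $\U=\Y=\R^3$, with coordinates indexed by time. Let $\Sigma$ consist of the lower triangular matrices that are symmetric about the antidiagonal, so that $A_{11}=A_{33}$ and $A_{21}=A_{32}$. This is a reciprocity constraint. The corresponding $S$ contains all maps in $\F^3$ of the form
\[
K(y)=\bigl(by_1,\ \partial_2\phi(y_1,y_2),\ \partial_1\phi(y_1,y_2)+by_3\bigr).
\]
Take the strictly causal plant $G(u)=(0,\ u_1,\ u_2+\sin u_1)$. Every $DG(u)$ lies in $\Sigma$, and $AJA\in\Sigma$ whenever $A,J\in\Sigma$. So $h(S)=S$ by the previous example. However, for $E=I$ and $K(y)=(0,y_2,0)$, the map $E(I-GK)$ sends $y$ to $(y_1,y_2,y_3-y_2)$ and is not in $S$. Thus~\eqref{eq:composition} is not necessary for convexity, and the truncation hypothesis in the last part of Theorem~\ref{thm:delay} cannot be dropped.

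\subsubsection*{A star-shaped example that is not convex}

Let $\U=\Y=\R^2$ and $G(u)=(0,g(u_1))$, where $g(c)=c^2/(1+c^2)$. Let $S\subseteq\F^\infty$ consist of the controllers
\[
K(y)=(c,f(y_2)),\qquad c\in\R,\qquad f=0\text{ on }[0,\infty).
\]
This subspace is closed. It is inert because each $I\pm GK$ is a translation. Since $h(K)(y)=(c,f(y_2+g(c)))$, the set $h(S)$ consists of the pairs $(c,f)$ with $f=0$ on $[-g(c),\infty)$.

This is a proper subset of $S$. It is star-shaped about $0$, because $g(\alpha c)\le g(c)$ for $0\le\alpha\le1$. So the theorem of~\cite{LL16} that a star-shaped image must equal $S$ is false for nonlinear plants. In agreement with Theorem~\ref{thm:banach}, the set is not convex: if $f>0$ on $(-\infty,0)$, it contains $(0,f)$ and $(2,0)$ but not their midpoint.

The same example rules out the most direct nonlinear versions of quadratic invariance. For every $K\in S$, the three maps
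\[
K\circ G\circ K=(c,0),\qquad DK\,G(K)=(0,g(c)f'),\qquad DK\,DG(K)\,K=(0,cg'(c)f')
\]
lie in $S$. Furthermore, for $E=(c',e)\in S$, the map
\[
\N_{-G}(K,E)(y)=\bigl(c',\ e(y_2+g(c))+(c'-c)g'(c)f'(y_2)\bigr)
\]
also lies in $S$. So both signs are needed in Definition~\ref{def:newton}.

\subsubsection*{A discontinuous plant}

Keep $G(u)=(0,g(u_1))$, but let $g(0)=0$ and $g(c)=1$ for $c\ne0$. Let $S$ be the line of controllers $K(y)=(c,cy_2)$. Then $h(K)(y)=(c,c(y_2+1))$, so $h(S)$ is a line different from $S$. Continuity of the plant therefore cannot be removed from Theorem~\ref{thm:delay}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{sec:conclusion}

The converse to quadratic invariance in~\cite{LL16} was proved for linear plants and linear controllers. We have shown that linearity is not needed. For a closed inert subspace of controllers and a plant that fixes the origin, the Youla parameters form a convex set exactly when they form that same subspace, provided the maps have three bounded continuous derivatives. When the plant has a delay, continuity is enough. For Gevrey systems, and for systems in $\F^\infty$ with a delay, Newton invariance is an exact test.

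Some cases remain open. Without a delay, we do not know whether Theorem~\ref{thm:banach} holds for maps that are only Lipschitz, or whether Newton invariance is sufficient throughout $\F^\infty$. We have also treated subspaces containing ill-posed controllers only when the plant is odd.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
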